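# Sharp Risk Sensitivity and Large Deviation Rates of Momentum Methods with Biased Gradient Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized momentum methods (GMMs) on $L$-smooth, $\mu$-strongly convex objectives, with sub-Gaussian gradient errors that may be biased. Gürbüzbalaban, Syed and Aybat bounded the risk-sensitive index of these methods from above, assuming that a matrix inequality is feasible. We remove that assumption, strictly lower their bound on the index, and prove matching lower bounds. For every GMM whose worst-case $H_\infty$-norm $\mathcal H$ is finite, we find the exact threshold at which the worst-case index becomes infinite and the exact asymptotic slope of the tail exponent. For small stepsizes we determine both quantities completely: the tail exponent at level $t$ is the Cramér transform of the noise envelope at $\sqrt t/\mathcal H$. The error in this formula is uniform over momentum parameters and condition numbers. For Nesterov's method the formula also holds at the standard stepsize $1/L$, with error $O(\sqrt{\mu/L})$. As a consequence, the least risk compatible with convergence rate $\rho$ is an explicit floor plus a term of exact order $1-\rho$. All upper bounds have finite-horizon versions.

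## 1. Introduction

Momentum methods are usually run with inexact gradients. Mini-batch sampling and privacy mechanisms add random errors, while compression, clipping and inexact inner solves add bias. With a constant stepsize, these errors keep the iterates away from the minimizer. One then wants to know how large the suboptimality typically is, and how unlikely it is to be much larger.

Gürbüzbalaban, Syed and Aybat [1] address both questions through the risk-sensitive cost and index

$$R_K(\theta)=\frac{2\sigma^2}{\theta(K+1)}\log\mathbb E\exp\Big(\frac{\theta}{2\sigma^2}S_K\Big),\qquad R(\theta)=\limsup_{K\to\infty}R_K(\theta).\tag{1.1}$$

Here $S_K=\sum_{k=0}^K(f(x_k)-f_*)$, $\theta>0$, and $\sigma^2$ is the variance proxy of the errors. Their main theorem [1, Theorem 5.1] assumes that a $4\times4$ matrix inequality is feasible, which certifies an upper bound $\overline H_\infty$ on the $H_\infty$-norm of the method. It then bounds $R_K(\theta)$, and in the limit [1, Corollary 5.5] gives

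$$R(\theta)\le\frac{2\sigma^2}{\theta}\log\frac{1+\theta\overline H_\infty^2}{1-\theta\overline H_\infty^2}\qquad\text{for }\theta\overline H_\infty^2<1.\tag{1.2}$$

This leaves open what the worst-case risk is, and whether the true $H_\infty$-norm governs it. The bound also charges centered fluctuations at the same price as bias, so it stays bounded away from zero even for unbiased errors and vanishing stepsizes.

**Contributions.** Let $\mathcal H$ be the true worst-case $H_\infty$-norm of the method over the function class. Let $J$ be the Cramér transform of the scalar envelope of the noise, defined in (3.2).

First, we characterize the worst case (Theorem 5.1). In the noise model of [1], and for every GMM with $\mathcal H<\infty$, the worst-case index is finite if $\theta\mathcal H^2<1$ and infinite if $\theta\mathcal H^2>1$. As the normalized stepsize $\eta=\alpha L(1+2\nu)$ tends to zero, the worst-case tail exponent and index are

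$$\mathcal I(\mathcal H^2m^2)=J(m)+O(\eta^{1/4}),\qquad \mathcal R(\theta)=\sup_{m\ge0}\Big\{\mathcal H^2m^2-\frac{2\sigma^2}{\theta}J(m)\Big\}+O(\mathcal H^2\eta^{1/4}),$$

for fixed $m$ and fixed $\theta\mathcal H^2\in(0,1)$. To leading order, the algorithm and the nonlinear function class therefore enter through the single number $\mathcal H$. The proof needs no Lyapunov function.

Second, we give finite-horizon bounds that weight bias and variance separately (Theorem 5.2). They yield a strict improvement of (1.2) for every method that (1.2) covers. For isotropic Gaussian errors in $\mathbb R^d$ they hold on the range $\theta H_\infty^2<d$, which [1] obtains only for quadratics.

Third, we show that gradient descent and Nesterov's method attain the least risk possible for a GMM, up to a term of order $1-\rho$, where $\rho$ is the convergence rate. This term is unavoidable (Corollaries 5.4 and 5.5). For Nesterov's method with small stepsizes, (1.2) gives the range $\theta<\mu/20$ and a risk-neutral bound of $80\sigma^2/\mu$. The correct values are $\theta<2\mu$ and about $1.58\,\sigma^2/\mu$. They remain correct at stepsize $1/L$ as $L/\mu\to\infty$.

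## 2. Related Work

The closest work is [1]. It builds on Gürbüzbalaban [2], who computed the $H_\infty$-norm of GMMs on quadratics and introduced the matrix inequality. For unbiased errors, trade-offs between speed and noise amplification are studied in [3, 4, 5], and the entropic risk of the last iterate in [6]. The variance estimate in our Proposition 4.1 is of the type proved in [4]. Our computation for Nesterov's method is the classical potential argument [7] with error terms retained. A bias–variance recursion in expectation for the same potential, with larger constants, appears in [8, Lemma F.2].

Large deviations of stochastic gradient descent with decaying stepsizes are treated in [9, 10]. Van Parys [11] finds the optimal failure exponent for nonsmooth convex problems under unbiased sub-Gaussian noise, and relates its small-noise limit to adversarial errors. These results do not cover constant-stepsize momentum methods with biased errors.

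In control theory, the risk-sensitive index is linked to the $H_\infty$-norm for linear Gaussian systems [12], and for nonlinear systems through small-noise and small-risk limits [13]. In our small-stepsize formula, the noise level and the normalized risk parameter stay fixed, so the whole Cramér transform appears.

We borrow three tools. The first is the relative entropy representation of exponential moments, used for stochastic small-gain estimates in [14]. The second is Gaussian linearization of a squared norm, as in [15]. The third is symmetrization of a periodic trajectory over its time shifts, used for heavy-ball cycles in [16].

**Notation.** For $0<\mu<L$, $\mathcal C_\mu^L(\mathbb R^d)$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. The minimizer of $f$ is $x_*$ and $f_*=f(x_*)$. In proofs we translate so that $x_*=0$ and $f_*=0$. The averaged iterate $\bar x_K=\frac1{K+1}\sum_{k=0}^Kx_k$ satisfies $f(\bar x_K)-f_*\le S_K/(K+1)$, so all our upper bounds apply to it.

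## 3. Preliminaries

For $\alpha>0$, $\beta,\nu\ge0$ and a deterministic starting point $x_{-1}=x_0$, the GMM with errors $w_1,w_2,\dots$ is

$$y_k=x_k+\nu(x_k-x_{k-1}),\qquad x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\big(\nabla f(y_k)+w_{k+1}\big).\tag{3.1}$$

Every sequence with $x_{-1}=x_0$ is a trajectory of (3.1) for exactly one error sequence. Gradient descent (GD) has $\beta=\nu=0$. Nesterov's method (NAG) has $\beta=\nu=\frac{1-\sqrt{\alpha\mu}}{1+\sqrt{\alpha\mu}}$. We write

$$\eta=\alpha L(1+2\nu),\qquad \varepsilon=\max\{\eta^{1/4},\eta\}.$$

The errors are adapted to a filtration $(\mathcal F_k)$ and satisfy one of two assumptions. The first is that of [1]. The second separates bias from fluctuation.

**Assumption 3.1.** For all $k\ge0$ and $t\ge0$, $\ \mathbb P(\|w_{k+1}\|\ge t\mid\mathcal F_k)\le2e^{-t^2/(2\sigma^2)}$.

**Assumption 3.2.** Fix $\delta\ge0$ and $0<\tau\le\sigma$. For each $k$ there are an $\mathcal F_k$-measurable vector $\delta_k$ and matrix $\Sigma_k$, with $\|\delta_k\|\le\delta$, $0\preceq\Sigma_k\preceq\tau^2I$ and $\operatorname{trace}\Sigma_k\le\sigma^2$, such that

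$$\log\mathbb E[e^{\langle u,w_{k+1}\rangle}\mid\mathcal F_k]\le\langle u,\delta_k\rangle+\tfrac12u^\top\Sigma_ku\qquad\text{for all }u\in\mathbb R^d.$$

Each assumption has a scalar *envelope* $r$.

- Under Assumption 3.1, put $\tau=\sigma$ and $\mathbb P(r\ge t)=\min\{1,2e^{-t^2/(2\sigma^2)}\}$ for $t\ge0$.
- Under Assumption 3.2, let $r\sim\mathcal N(\delta,\tau^2)$.

Set $n=\sigma^2/\tau^2$. Thus $n=1$ under Assumption 3.1, while $\mathcal N(0,\frac{\sigma^2}dI)$ errors satisfy Assumption 3.2 with $\delta=0$ and $n=d$. Unless stated otherwise, every result holds under either assumption.

**Remark 3.3.** Let $r_1,r_2,\dots$ be independent copies of $r$. Suppose $w_{k+1}$ is $r_{k+1}$ times a vector of norm at most one that depends only on $r_1,\dots,r_k$. Then the corresponding assumption holds. All our lower bounds use errors of this form.

For $m\ge0$ and $0<s<1$, define

$$\psi(u)=\log\mathbb Ee^{ur},\qquad J(m)=\sup_{u\ge0}\{um-\psi(u)\},\qquad\Phi(s)=\sup_{m\ge0}\Big\{m^2-\frac{2\tau^2}sJ(m)\Big\}.\tag{3.2}$$

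Let $\bar m=\mathbb Er$. By Lemma D.1, the last supremum is attained at some $m_s\ge\bar m$. Under Assumption 3.2,

$$J(m)=\frac{(m-\delta)_+^2}{2\tau^2},\qquad \Phi(s)=\frac{\delta^2}{1-s}.$$

Under Assumption 3.1 with $\sigma=1$, writing $r_0=\sqrt{2\log2}$ and $G\sim\mathcal N(0,1)$,

$$e^{\psi(u)}=e^{ur_0}+2\sqrt{2\pi}\,u\,e^{u^2/2}\,\mathbb P(G\ge r_0-u).$$

For general $\sigma$ this gives $\Phi(0+)=\bar m^2\approx3.156\,\sigma^2$.

### 3.1. Worst-case risk-sensitive index and tail exponent

For fixed $(\alpha,\beta,\nu,\mu,L)$ and fixed noise parameters, put

$$\mathcal R(\theta)=\sup R(\theta),\qquad\mathcal I(t)=\inf\ \liminf_{K\to\infty}-\frac1K\log\mathbb P\Big(\frac{S_K}{K+1}\ge t\Big).$$

The supremum and infimum range over all dimensions $d$, all $f\in\mathcal C_\mu^L(\mathbb R^d)$, all $x_0$, and all errors satisfying the assumption in force. Markov's inequality gives

$$\mathcal R(\theta)\ge t-\frac{2\sigma^2}\theta\mathcal I(t)\qquad(t\ge0).\tag{3.3}$$

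### 3.2. The $H_\infty$-norm

Let $H_\infty(f)$ be the least $\gamma$ such that $S_K\le\gamma^2\sum_{k=1}^K\|w_k\|^2$ for all $K$ and all deterministic errors, when $x_0=x_*$. Two errors suffice to steer (3.1) from rest at $x_*$ to any state, so this agrees with the definition in [1, 2].

In particular, with $x_*=0$, the errors $-x_0/\alpha$ and $\beta x_0/\alpha-\nabla f((1+\nu)x_0)$ lead to the state $(x_0,x_0)$. Their squared norms sum to at most

$$E_0=\big[\alpha^{-2}+(\beta/\alpha+(1+\nu)L)^2\big]\|x_0-x_*\|^2.$$

Hence, from any $x_0$,

$$S_K\le C+\gamma^2\sum_{k=1}^K\|w_k\|^2\qquad\text{for all $K$ and all errors},\tag{3.4}$$

with $\gamma=H_\infty(f)$ and $C=\gamma^2E_0$. We set

$$\mathcal H=\sup_d\ \sup_{f\in\mathcal C_\mu^L(\mathbb R^d)}H_\infty(f).$$

Whenever the matrix inequality assumed in [1, Theorem 5.1] is feasible, $\mathcal H\le\overline H_\infty<\infty$ by [1, Theorem A.1].

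## 4. Lower Bounds from a Strongly Convex Quadratic

For $f(x)=\mu x^2/2$ on $\mathbb R$, the iteration is

$$x_{k+1}=(\rho_1+\rho_2)x_k-\rho_1\rho_2x_{k-1}-\alpha w_{k+1},\tag{4.1}$$

where the characteristic roots satisfy $\rho_1\rho_2=\beta-\alpha\mu\nu$ and $(1-\rho_1)(1-\rho_2)=\alpha\mu$. If $\mathcal H<\infty$, the impulse response is square summable, so $|\rho_1|,|\rho_2|<1$. A constant error $w$ then drives $x_k$ to $-w/\mu$. Therefore

$$\mathcal H<\infty\quad\Longrightarrow\quad\mathcal H^2\ge\frac1{2\mu}\quad\text{and}\quad\beta<1+\alpha\mu\nu.\tag{4.2}$$

The first inequality is in [2]. The same example limits the stochastic performance of every GMM.

**Proposition 4.1.** *Suppose $|\rho_1|,|\rho_2|\le\rho<1$. Then $\mathcal I(t)\le J(\sqrt{2\mu t})$ for all $t\ge0$. If $s=\theta/(2\mu n)<1$, then*

$$\mathcal R(\theta)\ge\frac{\Phi(s)+c_s(1-\rho)}{2\mu},\qquad\text{where } c_s=\tfrac14\psi''(J'(m_s))>0.$$

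*Proof.* See Appendix A. ∎

## 5. Main Results for Strongly Convex Objectives

Quadratics do not determine $\mathcal H$: the heavy-ball method can converge on all quadratics in the class and cycle on another member [16]. Our main result shows that $\mathcal H$ governs the worst-case risk, whichever functions are responsible for it.

**Theorem 5.1.** *Consider any GMM with $\mathcal H<\infty$, and put $s=\theta\mathcal H^2/n$.*

*(i) The index $\mathcal R(\theta)$ is finite if $s<1$ and infinite if $s>1$. Moreover,*

$$\lim_{t\to\infty}\frac{\mathcal I(t)}t=\frac1{2\tau^2\mathcal H^2}.$$

*(ii) For fixed $m\ge0$ and $s\in(0,1)$, as $\eta\to0$,*

$$\mathcal I(\mathcal H^2m^2)=J(m)+O(\eta^{1/4}),\qquad\frac{\mathcal R(\theta)}{\mathcal H^2}=\Phi(s)+O(\eta^{1/4}).$$

*The implied constants, and the range of $\eta$ in which they apply, depend only on $m$, $s$ and the noise parameters. They do not depend on $\alpha,\beta,\nu,\mu,L$.*

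*(iii) Under Assumption 3.2, fix the method, $\sigma$, $\tau$ and $s\in(0,1)$. With no restriction on the stepsize,*

$$\mathcal R(\theta)=\frac{\mathcal H^2\delta^2}{1-s}+O(\delta)\qquad\text{as }\delta\to\infty.$$

*Proof.* See Appendix C. ∎

The regime in (ii) includes accelerated methods. For example, NAG with $\alpha=c/L$ and a small constant $c$ still needs only $O(\sqrt\kappa)$ iterations to halve its error in the absence of noise.

The formula in (ii) has a simple explanation. Keeping the mean error magnitude at level $m$ for $K$ steps has probability about $e^{-KJ(m)}$. The adversary chooses the directions freely, and the worst directions turn magnitude $m$ into suboptimality $\mathcal H^2m^2$.

The difficulty is to show that the remaining fluctuations neither help nor hinder the adversary, although two trajectories of the nonlinear system need not stay close. Lemma D.3 handles this. It shows that centered errors can be removed from a trajectory, or inserted into one, at the price of a small change in the predictable errors.

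The upper bounds in Theorem 5.1 come from the following finite-horizon result.

**Theorem 5.2.** *Let $f\in\mathcal C_\mu^L(\mathbb R^d)$, and choose $(C,\gamma,\omega)$ in one of the following ways.*

*(a) For any GMM with $H_\infty(f)<\infty$, take $\omega=1$ and any $(C,\gamma)$ satisfying (3.4).*

*(b) For any GMM with $\mathcal H<\infty$ and $6\eta^{1/4}<1$, take $\omega=6\eta^{1/4}$, $\gamma^2=(1+\omega)\mathcal H^2$ and $C=\gamma^2E_0$.*

*(c) For GD or NAG with $\alpha\le1/L$, let $q=\alpha\mu$ or $q=\sqrt{\alpha\mu}$, respectively. Take $\omega=1-(1-q)^2$, $\gamma^2=1/(2\mu)$ and $C=2(f(x_0)-f_*)/q$.*

*Then, for every $K\ge1$ and every $\theta>0$ with $s=\theta\gamma^2/n<1$,*

$$R_K(\theta)\le\frac C{K+1}+\gamma^2\Big[\Phi(s)+\frac{\sigma^2}s\log\frac1{1-\omega s}\Big].\tag{5.1}$$

*If $\omega<1$, then for every $m\ge0$,*

$$\mathbb P\big(S_K\ge C+K\gamma^2m^2\big)\le\exp\Big(-K\Big[J(m)-\frac n2\log\frac1{1-\omega}\Big]\Big).\tag{5.2}$$

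*In case (a), under Assumption 3.1, we also have*

$$R_K(\theta)\le\frac C{K+1}+\frac{2\sigma^2}\theta\log\frac{2^s}{1-s}.\tag{5.3}$$

*Proof.* See Appendix B. ∎

**Remark 5.3.** We have $2^s<1+s$ on $(0,1)$ and $H_\infty(f)\le\overline H_\infty$. Hence the limit of (5.3) with $\gamma=H_\infty(f)$ is strictly smaller than (1.2) whenever the latter applies.

This limit cannot be improved as a function of $H_\infty(f)$ alone. Indeed, GD with $\alpha=1/L$ on $Lx^2/2$ has $f(x_k)=w_k^2/(2L)$ for $k\ge1$, so the errors $w_k=r_k$ give equality.

For GD and NAG, the sharp formulas hold all the way up to the standard stepsize.

**Corollary 5.4.** *For GD or NAG with $\alpha\le1/L$, let $q$ be as in Theorem 5.2(c). Then, for $s=\theta/(2\mu n)<1$ and $t\ge0$,*

$$\Phi(s)\le2\mu\,\mathcal R(\theta)\le\Phi(s)+\frac{2q\sigma^2}{1-s},$$

$$J(\sqrt{2\mu t})-n\log\frac1{1-q}\le\mathcal I(t)\le J(\sqrt{2\mu t}).$$

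*In particular, for NAG with $\alpha=1/L$ and fixed $s$ and noise parameters, both gaps are $O(\kappa^{-1/2})$. The second gap is uniform in $t$.*

*Proof.* Let $K\to\infty$ in (5.1) and (5.2). Use the continuity of $J$ and the estimate $s^{-1}\log\frac1{1-\omega s}\le\frac{\omega}{1-s}\le\frac{2q}{1-s}$. The reverse inequalities follow from Proposition 4.1. ∎

For example, under Assumption 3.2, NAG satisfies

$$R(\theta)\le\frac{\delta^2+2\sigma^2\sqrt{\alpha\mu}}{2\mu-\theta/n}\qquad\text{for }\theta<2\mu n.$$

For unbiased errors this tends to zero with the stepsize.

The trade-off between rate and risk is observed in [1] numerically and at the level of upper bounds. We can now determine its order.

**Corollary 5.5.** *Let $s=\theta/(2\mu n)<1$, and let $\rho\in(0,1)$ satisfy $1-\rho^2\le\kappa^{-1/2}$. Let $\mathcal R_\rho(\theta)$ be the infimum of $\mathcal R(\theta)$ over all GMMs that, without errors, satisfy $f(x_k)-f_*=O(\rho^{2k})$ for every $f$ and $x_0$. Then*

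$$c_s(1-\rho)\le2\mu\,\mathcal R_\rho(\theta)-\Phi(s)\le\frac{4\sigma^2}{1-s}(1-\rho).$$

*Proof.* By (B.5), NAG with $q=1-\rho^2\le2(1-\rho)$ has the required rate. Corollary 5.4 gives the upper bound.

For the lower bound, $(1,1)^\top$ is not an eigenvector of the companion matrix of (4.1), because $\alpha\mu\ne0$. It is therefore a cyclic vector, and convergence at rate $\rho$ from $x_{-1}=x_0=1$ forces $|\rho_1|,|\rho_2|\le\rho$. Now apply Proposition 4.1. ∎

## 6. Conclusion

For every GMM with finite worst-case $H_\infty$-norm, that norm fixes the risk threshold and the slope of the tail exponent. For small stepsizes, and for GD and NAG on ill-conditioned problems, it fixes the entire worst-case index and tail exponent to leading order.

Some questions remain. For other methods with $\alpha L$ of order one, we prove parts (i) and (iii) of Theorem 5.1, but not the full formula. We do not treat the boundary $\theta\mathcal H^2=n$, and we do not claim that the exponent $1/4$ is optimal. Finally, the general lower bound uses a dimension that depends on the method, whereas the lower bounds in Corollaries 5.4 and 5.5 are one-dimensional.

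## References

[1] M. Gürbüzbalaban, Y. Syed, N. S. Aybat, Accelerated gradient methods with biased gradient estimates: risk sensitivity, high-probability guarantees, and large deviation bounds, arXiv:2509.13628.

[2] M. Gürbüzbalaban, Robustly stable accelerated momentum methods with a near-optimal $L_2$ gain and $H_\infty$ performance, arXiv:2309.11481.

[3] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar, Robust accelerated gradient methods for smooth strongly convex functions, arXiv:1805.10579.

[4] H. Mohammadi, M. Razaviyayn, M. R. Jovanović, Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms, arXiv:2209.11920.

[5] B. Van Scoy, L. Lessard, The speed-robustness trade-off for first-order methods with additive gradient noise, arXiv:2109.05059.

[6] B. Can, M. Gürbüzbalaban, Entropic risk-averse generalized momentum methods, arXiv:2204.11292.

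[7] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[8] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization, arXiv:2610.00229.

[9] D. Bajović, D. Jakovetić, S. Kar, Large deviations rates for stochastic gradient descent with strongly convex functions, AISTATS, 2023.

[10] A. Armacki, D. Bajović, D. Jakovetić, S. Kar, A. H. Sayed, Tight long-term tail decay of (clipped) SGD in non-convex optimization, arXiv:2602.05657.

[11] B. P. G. van Parys, A stochastic subgradient method with optimal failure exponent, arXiv:2609.37425.

[12] K. Glover, J. C. Doyle, State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity, Systems Control Lett. 11 (1988).

[13] W. H. Fleming, M. R. James, The risk-sensitive index and the $H_2$ and $H_\infty$ norms for nonlinear systems, Math. Control Signals Systems 8 (1995).

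[14] P. Dupuis, M. R. James, I. Petersen, Robust properties of risk-sensitive control, Math. Control Signals Systems 13 (2000), 318–332.

[15] D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012).

[16] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[17] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976).

## Appendix A. Proof of Proposition 4.1

Take $x_0=0$ and $w_k=r_k$ in (4.1). Fix $m\ge\bar m$ and put $u=J'(m)$. Let $\mathbb Q$ have density $\exp\sum_{k=1}^K(ur_k-\psi(u))$. Under $\mathbb Q$, the $r_k$ are i.i.d. with mean $m$ and variance $\psi''(u)$. The log-density has mean $KJ(m)$.

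Since (4.1) is stable, $\mathbb E_{\mathbb Q}x_k\to-m/\mu$. The Yule–Walker equations give

$$\operatorname{Var}_{\mathbb Q}x_k\to\frac{\alpha^2(1+\rho_1\rho_2)\,\psi''(u)}{(1-\rho_1\rho_2)(1-\rho_1^2)(1-\rho_2^2)}=\frac{\psi''(u)}{\mu^2}\cdot\frac{1+c_1c_2}{c_1c_2(c_1+c_2)},\qquad c_i=\frac{1+\rho_i}{1-\rho_i}.$$

Both $c_1c_2$ and $c_1+c_2$ are positive, and $|c_i|\le2/(1-\rho)$. The last fraction is therefore at least $1/(c_1+c_2)\ge(1-\rho)/4$.

With $\lambda=\theta/(2\sigma^2)=s\mu/\tau^2$, Jensen's inequality gives $\log\mathbb Ee^{\lambda S_K}\ge\lambda\mathbb E_{\mathbb Q}S_K-KJ(m)$. Thus

$$2\mu R(\theta)\ge m^2-\frac{2\tau^2}sJ(m)+\frac{1-\rho}4\psi''(u).$$

Choosing $m=m_s$ proves the bound on $\mathcal R$.

Next, in $\mathbb Q$-probability, $\bar x_K\to-m/\mu$ and $K^{-1}\log(d\mathbb Q/d\mathbb P)\to J(m)$. For $m>\sqrt{2\mu t}$ it follows that

$$\mathbb P\Big(\frac{S_K}{K+1}\ge t\Big)\ge\mathbb P(f(\bar x_K)\ge t)\ge e^{-K(J(m)+o(1))}.$$

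Let $m\downarrow\max\{\bar m,\sqrt{2\mu t}\}$, and recall that $J=0$ on $[0,\bar m]$. ∎

## Appendix B. Proof of Theorem 5.2

For square-integrable adapted errors, write

$$b_k=\mathbb E[w_{k+1}\mid\mathcal F_k],\qquad\zeta_{k+1}=w_{k+1}-b_k,\qquad v_k=\mathbb E[\|\zeta_{k+1}\|^2\mid\mathcal F_k].$$

We first reduce the theorem to an inequality in expectation.

**Lemma B.1.** *Let $0\le\omega\le1$. Suppose that all square-integrable adapted errors, under any probability measure, satisfy*

$$\mathbb ES_K\le C+\gamma^2\sum_{k=0}^{K-1}\mathbb E\big[\|b_k\|^2+\omega v_k\big].\tag{B.1}$$

*Then (5.1) holds, and so does (5.2) if $\omega<1$.*

*Proof.* Put $\lambda=\theta/(2\sigma^2)$ and $a=\lambda\gamma^2=s/(2\tau^2)$. For $N>0$, let $\mathbb Q$ have density $Z$ proportional to $e^{\lambda\min\{S_K,N\}}$. This density is bounded above and below, so the errors are square integrable under $\mathbb Q$.

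Let $Z_k=\mathbb E[Z\mid\mathcal F_k]$ and $\ell_{k+1}=\log(Z_{k+1}/Z_k)$. In this proof, $b_k$ and $v_k$ are computed under $\mathbb Q$. Since $\mathbb E_{\mathbb Q}\log Z_0\ge0$, applying (B.1) under $\mathbb Q$ gives

$$\begin{aligned}\log\mathbb Ee^{\lambda\min\{S_K,N\}}&=\lambda\mathbb E_{\mathbb Q}\min\{S_K,N\}-\mathbb E_{\mathbb Q}\log Z\\&\le\lambda C+\sum_{k=0}^{K-1}\mathbb E_{\mathbb Q}\big[a\|b_k\|^2+\omega av_k-\ell_{k+1}\big].\end{aligned}\tag{B.2}$$

For $0\le c<a$, set $u=2(a-c)b_k$ and $Y=\langle u,w_{k+1}\rangle+c\|w_{k+1}\|^2$. Then

$$\mathbb E_{\mathbb Q}[Y\mid\mathcal F_k]=a\|b_k\|^2+cv_k+\frac{\|u\|^2}{4(a-c)}.$$

By the conditional Jensen inequality,

$$\mathbb E_{\mathbb Q}[Y-\ell_{k+1}\mid\mathcal F_k]\le\log\mathbb E_{\mathbb Q}[e^{Y-\ell_{k+1}}\mid\mathcal F_k]=\log\mathbb E[e^Y\mid\mathcal F_k].$$

Lemma D.2 now yields

$$a\|b_k\|^2+cv_k-\mathbb E_{\mathbb Q}[\ell_{k+1}\mid\mathcal F_k]\le a\Phi(s)-\frac n2\log(1-2c\tau^2).$$

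By continuity this also holds for $c=a$. Take $c=\omega a$, substitute in (B.2), and let $N\to\infty$:

$$\log\mathbb Ee^{\lambda S_K}\le\lambda C+K\Big[\frac{s\Phi(s)}{2\tau^2}-\frac n2\log(1-\omega s)\Big].\tag{B.3}$$

The bracket is nonnegative, so dividing by $\lambda(K+1)$ gives (5.1).

Inequality (5.2) is trivial for $m\le\bar m$. For $m>\bar m$, let $s_*=\tau^2J'(m)/m\in(0,1]$. By Lemma D.1, $J'(x)/x$ is nondecreasing, so $x\mapsto s_*x^2-2\tau^2J(x)$ is maximized at $x=m$. Hence $s\Phi(s)\le s_*m^2-2\tau^2J(m)$ for $s<s_*$. Markov's inequality and (B.3) give

$$\frac1K\log\mathbb P(S_K\ge C+K\gamma^2m^2)\le\frac{(s_*-s)m^2}{2\tau^2}-J(m)-\frac n2\log(1-\omega).$$

Let $s\uparrow s_*$. ∎

It remains to verify (B.1) in each case, and to prove (5.3).

**Case (a).** Taking expectations in (3.4) gives (B.1) with $\omega=1$.

Under Assumption 3.1, $\|w_{k+1}\|$ is conditionally stochastically dominated by $r$, and $r^2/(2\sigma^2)-\log2$ is a standard exponential variable. Thus

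$$\mathbb E\big[e^{s\|w_{k+1}\|^2/(2\sigma^2)}\mid\mathcal F_k\big]\le\frac{2^s}{1-s}.$$

Exponentiating (3.4) and conditioning successively proves (5.3).

**Case (b).** Here $\varepsilon=\eta^{1/4}$. Construct $e$ from $\zeta$ as in Lemma D.3, and put $\hat x=x-e$. By (D.3), the errors of $\hat x$ are $\hat w_{k+1}=b_k-\pi_k$. Applying (3.4) to $\hat x$ pathwise,

$$\hat S_K^{1/2}\le\mathcal H\Big(E_0+\sum_{k<K}\|b_k\|^2\Big)^{1/2}+\mathcal H\Big(\sum_{k<K}\|\pi_k\|^2\Big)^{1/2}.$$

Let $B=\sum_{k<K}\mathbb E\|b_k\|^2$ and $V=\sum_{k<K}\mathbb Ev_k$. Minkowski's inequality and (D.4) give

$$(\mathbb ES_K)^{1/2}\le\mathcal H\big(\sqrt{E_0+B}+6\varepsilon\sqrt V\big).$$

Since $\omega=6\varepsilon$, the inequality $(x+\omega y)^2\le(1+\omega)(x^2+\omega y^2)$ yields (B.1).

**Case (c).** Suppose $z^+=\hat z-\frac q\mu\zeta_{k+1}$, where $\hat z$ is $\mathcal F_k$-measurable. Then

$$\begin{aligned}-\mathbb E[\langle z^+,w_{k+1}\rangle\mid\mathcal F_k]&=-\langle\hat z,b_k\rangle+\frac q\mu v_k\le\frac\mu2\|\hat z\|^2+\frac{\|b_k\|^2}{2\mu}+\frac q\mu v_k\\&=\frac\mu2\mathbb E[\|z^+\|^2\mid\mathcal F_k]+\frac{\|b_k\|^2+\omega v_k}{2\mu}.\end{aligned}\tag{B.4}$$

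Write $g=\nabla f(y_k)$ and $w=w_{k+1}$. Both methods have $x_{k+1}=y_k-\alpha(g+w)$. Since $\alpha L\le1$,

$$f(x_{k+1})\le f(y_k)-\alpha\langle g,g+w\rangle+\tfrac\alpha2\|g+w\|^2.$$

*NAG.* Define

$$z_k=x_{k-1}+\frac{x_k-x_{k-1}}q,\qquad W_k=f(x_k)+\frac\mu2\|z_k\|^2,\qquad \bar z=(1-q)z_k+qy_k.$$

Direct substitution gives $q\bar z=y_k-(1-q)x_k$ and $z_{k+1}=\bar z-\frac q\mu(g+w)$. Expanding $\|z_{k+1}\|^2$ and using $q^2=\alpha\mu$, we obtain

$$W_{k+1}\le f(y_k)-q\langle\bar z,g\rangle+\tfrac\mu2\|\bar z\|^2-q\langle z_{k+1},w\rangle.$$

By convexity and strong convexity,

$$\begin{aligned}f(y_k)-q\langle\bar z,g\rangle&=(1-q)\big[f(y_k)+\langle g,x_k-y_k\rangle\big]+q\big[f(y_k)-\langle g,y_k\rangle\big]\\&\le(1-q)f(x_k)-\tfrac{q\mu}2\|y_k\|^2.\end{aligned}$$

Also $\|\bar z\|^2\le(1-q)\|z_k\|^2+q\|y_k\|^2$. Therefore

$$W_{k+1}\le(1-q)W_k-q\langle z_{k+1},w_{k+1}\rangle.\tag{B.5}$$

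Let $U_k=f(x_k)+(1-q)\frac\mu2\|z_k\|^2$. Combining (B.5) with (B.4) for $z^+=z_{k+1}$ gives

$$\mathbb EU_{k+1}\le\mathbb EU_k-q\,\mathbb Ef(x_k)+\frac q{2\mu}\mathbb E[\|b_k\|^2+\omega v_k].$$

Sum over $k<K$ and use $U_K\ge qf(x_K)$ and $U_0\le2f(x_0)$. This proves (B.1).

*GD.* Add the expansion of $\|x_{k+1}\|^2/(2\alpha)$ to the smoothness inequality, and use $f(x_k)-\langle g,x_k\rangle\le-\frac\mu2\|x_k\|^2$. The result is

$$f(x_{k+1})+\frac{\|x_{k+1}\|^2}{2\alpha}\le\frac{(1-q)\|x_k\|^2}{2\alpha}-\langle x_{k+1},w\rangle.$$

Apply (B.4) with $z^+=x_{k+1}$. The terms $(1-q)\mathbb E\|x_k\|^2/(2\alpha)$ then telescope. This gives (B.1) with constant $f(x_0)+(1-q)\|x_0\|^2/(2\alpha)\le f(x_0)/q\le C$. ∎

## Appendix C. Proof of Theorem 5.1

We first show that $\mathcal H$, which is defined through total error energy, is nearly attained under a bound on each individual error.

**Lemma C.1.** *Let $0<\gamma<\mathcal H<\infty$ and $m>0$. There are a dimension $d$, a function $F\in\mathcal C_\mu^L(\mathbb R^d)$ with minimum $F(0)=0$, and a deterministic trajectory $\hat x$ for $F$ starting at $0$, such that its errors satisfy $\|\hat w_k\|\le m$ for all $k$, and $F(\hat x_k)\ge\gamma^2m^2$ for all large $k$.*

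*Proof.* Choose $f$ with $H_\infty(f)>\gamma$. There is a finitely supported error sequence whose trajectory from $0$ satisfies

$$\sum_kf(x_k)>\gamma^2\sum_k\|w_k\|^2.\tag{C.1}$$

The left side is finite because $H_\infty(f)<\infty$, so $x_k\to0$.

For $T$ beyond the support of $w$, replace $x_k$ by $0$ for all $k>T$. This changes only the errors $w_{T+1}$ and $w_{T+2}$, and their new values tend to zero as $T\to\infty$. Fix $T$ so large that (C.1) still holds.

Put $N=T+2$ and $E=\sum_{k=1}^N\|w_k\|^2>0$. Since $x_{N-1}=x_N=0$, we may repeat the trajectory and its errors with period $N$. Set both to zero at times $k\le0$, and define

$$F(x^{(0)},\dots,x^{(N-1)})=\sum_{j=0}^{N-1}f(x^{(j)}),\qquad\hat x_k=(x_{k-j})_{j=0}^{N-1},\qquad\hat w_k=(w_{k-j})_{j=0}^{N-1}.$$

Then $F$ belongs to the class, and $\hat x$ is its trajectory with errors $\hat w$. We have $\|\hat w_k\|^2\le E$ for all $k$. For $k\ge N$, each phase of the period occurs exactly once, so $F(\hat x_k)>\gamma^2E$.

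Finally, multiply $\hat x$ and $\hat w$ by $c=m/\sqrt E$, and replace $F$ by $c^2F(\cdot/c)$. ∎

The next step makes admissible random errors follow this trajectory.

**Lemma C.2.** *Let $\mathcal H<\infty$, $m>\bar m$ and $0\le\sqrt t<\mathcal H(m-2\varepsilon\tau)$. Then*

$$\mathcal I(t)\le J(m)+\frac{10\varepsilon m}\tau+50\varepsilon^2.$$

*Proof.* Choose $\gamma<\mathcal H$ with $\sqrt t<\gamma m-2\varepsilon\tau\mathcal H$, and take $F,\hat x,\hat w$ from Lemma C.1.

*Construction of the errors.* Let $r_1,r_2,\dots$ be independent copies of $r$. We define $e$ by (D.2) and put $x=\hat x+e$, choosing the inputs $\zeta$ recursively. At time $k$, the vector $\pi_k$ of Lemma D.3 is already determined. Set

$$b_k=\hat w_{k+1}+\pi_k,\qquad M_k=\max\{m,\|b_k\|\},\qquad\zeta_{k+1}=(r_{k+1}-M_k)\frac{b_k}{M_k}.$$

By (D.3), $x$ is the trajectory with errors $w_{k+1}=r_{k+1}b_k/M_k$. These errors are admissible by Remark 3.3, and they do not depend on the horizon. Note that

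$$m\le M_k\le m+\|\pi_k\|.\tag{C.2}$$

*Change of measure.* Put $u_k=J'(M_k)$, so that $0\le u_k\le M_k/\tau^2$. Let $\mathbb Q$ have log-density

$$\sum_{k<K}\big(u_kr_{k+1}-\psi(u_k)\big)=\sum_{k<K}J(M_k)+X_K,\qquad X_K=\sum_{k<K}u_k(r_{k+1}-M_k).$$

Under $\mathbb Q$, the variable $r_{k+1}$ has conditional mean $M_k$ and conditional variance $\psi''(u_k)\le\tau^2$. Thus $\zeta$ is a martingale difference sequence under $\mathbb Q$, and (D.4) applies with $V\le K\tau^2$. In particular,

$$\mathbb E_{\mathbb Q}X_K^2\le\tau^{-2}\sum_{k<K}\mathbb E_{\mathbb Q}M_k^2=O(K).$$

Let $A_K$ be the event on which

$$\sum_{k<K}\|\pi_k\|^2\le100\varepsilon^2\tau^2K,\qquad\big|S_K^{1/2}-\hat S_K^{1/2}\big|\le2\varepsilon\tau\mathcal H\sqrt K,\qquad X_K\le K^{2/3}.$$

By Markov's inequality, $\mathbb Q(A_K)\ge1-\frac14-\frac14-o(1)$.

*Estimates on $A_K$.* Since $\hat S_K\ge(K-O(1))\gamma^2m^2$, the second condition gives $S_K\ge(K+1)t$ for large $K$.

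Since $J'(x)\le x/\tau^2$, we have $J(M_k)\le J(m)+(M_k^2-m^2)/(2\tau^2)$. By (C.2) and the first condition, $\sum_{k<K}M_k^2\le K(m+10\varepsilon\tau)^2$. The log-density on $A_K$ is therefore at most

$$K\big[J(m)+10\varepsilon m/\tau+50\varepsilon^2\big]+K^{2/3}.$$

The claim follows from $\mathbb P(A_K)=\mathbb E_{\mathbb Q}[\mathbf 1_{A_K}\,d\mathbb P/d\mathbb Q]$. ∎

We now prove the theorem. Throughout, $2\sigma^2/\theta=2\tau^2\mathcal H^2/s$.

**Part (i).** Theorem 5.2(a) with $\gamma=\mathcal H$ gives

$$\mathcal R(\theta)\le\mathcal H^2\Big[\Phi(s)+\frac{\sigma^2}s\log\frac1{1-s}\Big]<\infty\qquad(s<1).\tag{C.3}$$

By (3.3), it follows that $\liminf_{t\to\infty}\mathcal I(t)/t\ge s/(2\tau^2\mathcal H^2)$ for every $s<1$.

Conversely, apply Lemma C.2 with $m=\sqrt t/\mathcal H+3\varepsilon\tau$ and use $J(m)\le m^2/(2\tau^2)$. This gives $\limsup_{t\to\infty}\mathcal I(t)/t\le1/(2\tau^2\mathcal H^2)$. For $s>1$, the right side of (3.3) therefore tends to infinity with $t$.

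**Part (ii).** For small $\eta$ we have $\varepsilon=\eta^{1/4}$ and $\omega=6\varepsilon<1$. Theorem 5.2(b) and the continuity of $J$ give

$$\mathcal I(\mathcal H^2m^2)\ge J\big(m/\sqrt{1+\omega}\big)+\tfrac n2\log(1-\omega).$$

Lemma C.2, applied at $m'=\max\{m,\bar m\}+3\varepsilon\tau$, gives

$$\mathcal I(\mathcal H^2m^2)\le J(m')+10\varepsilon m'/\tau+50\varepsilon^2.$$

The function $J$ is locally Lipschitz and vanishes on $[0,\bar m]$, so both bounds equal $J(m)+O(\varepsilon)$.

Inserting $t=\mathcal H^2m_s^2$ in (3.3) now gives $\mathcal R(\theta)/\mathcal H^2\ge\Phi(s)-O(\varepsilon)$. In the other direction, once $s'=(1+\omega)s<1$, inequality (5.1) gives

$$\frac{\mathcal R(\theta)}{\mathcal H^2}\le(1+\omega)\Big[\Phi(s')+\frac{\sigma^2}{s'}\log\frac1{1-\omega s'}\Big]=\Phi(s)+O(\varepsilon),$$

because $\Phi$ is locally Lipschitz. All these bounds involve the method only through $\varepsilon$, which proves the uniformity.

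**Part (iii).** The upper bound is (C.3). For the lower bound, take $m=m_s=\delta/(1-s)$ and $t=\mathcal H^2(m-3\varepsilon\tau)^2$, with $\delta$ large. Lemma C.2 and (3.3) give $\mathcal R(\theta)\ge\mathcal H^2\Phi(s)-O(\delta)$. ∎

## Appendix D. Supporting Lemmas

**Lemma D.1.** *We have $0<\psi''(u)\le\tau^2$ and $\psi'(u)\ge\tau^2u$ for all real $u$. The function $J$ is continuously differentiable, vanishes on $[0,\bar m]$, and satisfies $J'=(\psi')^{-1}$ on $[\bar m,\infty)$. Moreover,*

$$(m-\bar m)_+\le\tau^2J'(m)\le m,$$

*and $J'(m)/m$ is nondecreasing. The function $\Phi$ is finite and locally Lipschitz on $(0,1)$, and its defining supremum is attained in $[\bar m,\infty)$.*

*Proof.* The derivatives $\psi'(u)$ and $\psi''(u)$ are the mean and variance of the law of $r$ tilted by $e^{ur}$. For Gaussian $r$ they equal $\delta+\tau^2u$ and $\tau^2$.

Under Assumption 3.1, the tilted density is proportional to the $\mathcal N(\tau^2u,\tau^2)$ density times $x\mathbf 1\{x\ge\sigma\sqrt{2\log2}\}$. This factor is nondecreasing, so it cannot lower the mean. It is also log-concave. By the Brascamp–Lieb inequality [17], reweighting a Gaussian density by a log-concave function cannot increase its variance. This proves the claims about $\psi$.

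The formula for $J'$ is Legendre duality, and its bounds follow from $\tau^2u\le\psi'(u)\le\bar m+\tau^2u$ for $u\ge0$. Since $u\psi''(u)\le\psi'(u)$, the ratio $\psi'(u)/u$ is nonincreasing for $u>0$. Hence $J'(m)/m$ is nondecreasing.

Finally, $J(m)\ge(m-\bar m)_+^2/(2\tau^2)$. For $s<1$, the expression defining $\Phi(s)$ thus tends to $-\infty$ as $m\to\infty$, and it increases on $[0,\bar m]$. The function $s\Phi(s)$ is a finite supremum of affine functions, so it is convex and locally Lipschitz. ∎

**Lemma D.2.** *Let $0<s<1$ and $0\le c<a=s/(2\tau^2)$. For every $\mathcal F_k$-measurable vector $u$,*

$$\log\mathbb E\big[e^{\langle u,w_{k+1}\rangle+c\|w_{k+1}\|^2}\mid\mathcal F_k\big]\le\frac{\|u\|^2}{4(a-c)}+a\Phi(s)-\frac n2\log(1-2c\tau^2).$$

*Proof.* First let $X$ be a real random variable whose cumulant generating function $\chi$ satisfies $\chi''\le\tau_0^2\le\tau^2$ on $\mathbb R$. Let $\chi^*$ be its convex conjugate, and let $u\in\mathbb R$.

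Since $2c\tau_0^2<1$, the equation $u_1=u+2c\chi'(u_1)$ has a solution. With $m=\chi'(u_1)$, we have

$$uX+cX^2=u_1X+c(X-m)^2-cm^2,\qquad\chi(u_1)=u_1m-\chi^*(m).$$

Let $\mathbb E_1$ denote expectation under the law tilted by $e^{u_1X}$. Then $\mathbb E_1e^{y(X-m)}\le e^{\tau_0^2y^2/2}$ for all real $y$. Averaging over $y\sim\mathcal N(0,2c)$ gives $\mathbb E_1e^{c(X-m)^2}\le(1-2c\tau_0^2)^{-1/2}$. Using $um\le\frac{u^2}{4(a-c)}+(a-c)m^2$, we obtain

$$\log\mathbb Ee^{uX+cX^2}\le\frac{u^2}{4(a-c)}+am^2-\chi^*(m)-\frac12\log(1-2c\tau_0^2).\tag{D.1}$$

*Under Assumption 3.1,* stochastic domination bounds the conditional expectation in the lemma by $\mathbb Ee^{\|u\|r+cr^2}$. Apply (D.1) to $X=r$ with $\tau_0=\tau$. Here $m\ge0$ and $\chi^*(m)\ge J(m)$, so $am^2-\chi^*(m)\le a\Phi(s)$.

*Under Assumption 3.2,* write $e^{c\|w\|^2}=\mathbb E_Ge^{\sqrt{2c}\langle G,w\rangle}$ for a standard Gaussian vector $G$. Tonelli's theorem shows that the conditional expectation is at most its value for $w\sim\mathcal N(\delta_k,\Sigma_k)$.

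In an eigenbasis of $\Sigma_k$, the coordinates of this Gaussian are independent, with means $\delta^{(i)}$ and variances $\tau_i^2\le\tau^2$. Apply (D.1) to each coordinate. We have

$$am^2-\chi^*(m)\le\frac{a(\delta^{(i)})^2}{1-2a\tau_i^2}\le\frac{a(\delta^{(i)})^2}{1-s},\qquad-\log(1-2c\tau_i^2)\le-\frac{\tau_i^2}{\tau^2}\log(1-2c\tau^2),$$

the latter by convexity. Sum over $i$, using $\|\delta_k\|\le\delta$ and $\sum_i\tau_i^2\le n\tau^2$. ∎

**Lemma D.3.** *Suppose $\mathcal H<\infty$. Put $h=\min\{1,\sqrt\eta\}$, $\varrho=1-h$ and $\beta_1=\min\{\beta,1\}$. Given vectors $\zeta_1,\zeta_2,\dots$, define*

$$e_{-1}=e_0=0,\qquad e_{k+1}=\varrho(1+\beta_1)e_k-\varrho^2\beta_1e_{k-1}-\alpha\zeta_{k+1}.\tag{D.2}$$

*Let $x$ and $\hat x$ be trajectories for the same $f\in\mathcal C_\mu^L(\mathbb R^d)$ with $x-\hat x=e$, and mark the quantities belonging to $\hat x$ with a hat. Then*

$$w_{k+1}=\hat w_{k+1}+\pi_k+\zeta_{k+1},\tag{D.3}$$

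*where $\pi_k$ is a continuous function of $(\hat x_k,\hat x_{k-1},e_k,e_{k-1})$. If $\zeta$ is a square-integrable martingale difference sequence and $V=\sum_{k=1}^K\mathbb E\|\zeta_k\|^2$, then*

$$\mathbb E\sum_{k=0}^K\|\pi_k\|^2\le25\varepsilon^2V,\qquad\mathbb E\big(S_K^{1/2}-\hat S_K^{1/2}\big)^2\le\varepsilon^2\mathcal H^2V.\tag{D.4}$$

*Proof.* Put $e_k'=e_k-\varrho\beta_1e_{k-1}$ and $e_k''=e_k-\varrho e_{k-1}$. By (D.2),

$$e_{k+1}'=\varrho e_k'-\alpha\zeta_{k+1},\qquad e_{k+1}''=\varrho\beta_1e_k''-\alpha\zeta_{k+1}.$$

Define $p_k$ by

$$\alpha p_k=h\big(e_k'+\beta_1e_k''-\beta_1he_{k-1}\big)+(\beta-\beta_1)(e_k-e_{k-1}).$$

Expanding shows that (D.2) is the same as

$$e_{k+1}=e_k+\beta(e_k-e_{k-1})-\alpha(p_k+\zeta_{k+1}).$$

Subtracting the recursions (3.1) for $x$ and $\hat x$ gives (D.3), with

$$\pi_k=p_k+\nabla f(\hat y_k)-\nabla f(y_k).$$

For a random sequence $z$, write $\|z\|_K=(\sum_{k=0}^K\mathbb E\|z_k\|^2)^{1/2}$. Martingale differences are orthogonal and $1-\varrho^2\ge h$, so

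$$\|e'\|_K\le\alpha\sqrt{V/h},\qquad\|e''\|_K\le\alpha\sqrt{V/h}.$$

From $e_k=\varrho e_{k-1}+e_k''$ we then get $\|e\|_K\le\alpha h^{-3/2}\sqrt V$.

By (4.2), $0\le\beta-\beta_1\le\alpha L\nu$. Also $\|y-\hat y\|_K\le(1+2\nu)\|e\|_K$. Hence

$$\|\pi\|_K\le3\sqrt{hV}+\big(2L\nu+L(1+2\nu)\big)\|e\|_K\le\big(3\sqrt h+2\eta h^{-3/2}\big)\sqrt V\le5\varepsilon\sqrt V,$$

because $\sqrt h\le\varepsilon=\eta h^{-3/2}$.

Finally, $\|\nabla f\|^2\le2L(f-f_*)$, so $\sqrt{f-f_*}$ is $\sqrt{L/2}$-Lipschitz. The triangle inequality in $\mathbb R^{K+1}$ gives

$$\mathbb E\big(S_K^{1/2}-\hat S_K^{1/2}\big)^2\le\frac L2\|e\|_K^2\le\frac{\varepsilon^2V}{2L}\le\varepsilon^2\mathcal H^2V,$$

where we used $\alpha L\le\eta$ and (4.2). ∎
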